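\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsfonts,amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newdefinition{rem}{Remark}

\begin{document}

\begin{frontmatter}

\title{Local polynomial regression based on\\ functional data of arbitrary regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $n$ independent curves with mean function $m$ be recorded at $N$ common points generated by a sampling density. For the local polynomial estimator of $m^{(\nu)}$ with order $p$ and bandwidth $h$, we obtain bias and variance expansions when the covariance has a singularity of any order $\gamma>0$ on the diagonal. They require only $h\to0$ and $Nh\to\infty$, and they contain the theorem of Benhenni and Degras, in which $\gamma=1$ and $Nh^2\to\infty$. We then determine the sign of the variance term created by the singularity, for all $p$ and $\nu$ and every unimodal kernel, by means of an inequality for the Fourier transform of the equivalent kernel. This settles a conjecture of Benhenni and Degras on the variance reduction due to smoothing: it holds at all orders for unimodal kernels, and it fails at each order $p\ge2$ for general symmetric kernels. Optimal bandwidths follow.
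\end{abstract}

\end{frontmatter}

\section{Introduction}

Local polynomial fitting is a standard way of recovering a smooth function and its derivatives from discrete observations. For independent errors, the bias and variance of the fit are known precisely; see \cite{fg96,rw94}. The variance then falls as the bandwidth grows, and bandwidth selection rests on this fact.

With functional data the errors are paths of a random process, and the effect of smoothing depends on the covariance near the diagonal. For the Gasser--M\"uller estimator of the mean function, Hart and Wehrly \cite{hw86} treat stationary errors, Benhenni and Rachdi \cite{br07} nonstationary errors, and Benhenni, Rachdi and Su \cite{brs13} errors with a given number of quadratic mean derivatives. Benelmadani, Benhenni and Louhichi \cite{bbl18} study a trapezoidal kernel estimator of the mean under covariances of Brownian type and identify its discretization error. Another line of work concerns rates and risk bounds. Minimax rates for the mean appear in \cite{cy11,bhh23}, and bounds adapted to a fractional local regularity in \cite{gkp21}. Berger and Holzmann \cite{bh25} obtain nearly optimal uniform rates for derivatives, with smooth or rough paths.

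The closest work is that of Benhenni and Degras \cite{bd11}, who give exact constants for local polynomial estimators of derivatives. Their Theorem 1 covers covariances whose first derivatives jump across the diagonal, provided that the design size $N$ and the bandwidth $h$ satisfy $Nh^2\to\infty$. Their Theorem 2 covers smoother covariances on an equidistant design, provided that $Nh^3\to\infty$ or $Nh^5\to\infty$. For the mean function, the bandwidth enters the variance only through a second-order term, whose sign they leave open. They conjecture that this term is negative for all orders of fit and all symmetric kernels, and their general formulas for the optimal bandwidth rely on the conjecture. We know of no later work that decides it.

This paper makes three contributions. First, we establish one expansion for all diagonal singularities $|y-z|^\gamma$, $\gamma>0$, including the logarithmic cases. It holds for nonuniform designs as soon as $Nh\to\infty$, and it includes both theorems of \cite{bd11}. Second, for every unimodal kernel we find the sign of the singular term, throughout the range of $\gamma$ in which this term carries a lower power of $h$ than the other corrections. This is the main difficulty, since the equivalent kernel of a higher-order fit oscillates and has no closed form in general. We also show that the conjecture is false if the kernel is merely symmetric. Third, we derive optimal bandwidths that depend on no conjecture and apply to coarser designs.

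Section 2 introduces the model and the estimator. Section 3 states the results, Section 4 discusses them, and the Appendix contains the proofs.

\section{Local polynomial regression}

We work in the model of \cite{bd11},
\[
Y_i(x_j)=m(x_j)+\varepsilon_i(x_j),\qquad i=1,\ldots,n,\quad j=1,\ldots,N,
\]
in which the $\varepsilon_i$ are independent copies of a centered process with covariance $\rho$. The design is given by $\int_0^{x_j}f=(j-1)/(N-1)$ for a positive density $f$ on $[0,1]$. We write $\bar Y_j=n^{-1}\sum_iY_i(x_j)$.

Fix $x\in(0,1)$, integers $0\le\nu\le p$, a kernel $K$ and a bandwidth $h$. Put $u_j=(x_j-x)/h$. The estimator $\hat m_\nu(x)$ is the $\nu$th derivative at $x$ of the polynomial of degree at most $p$ fitted to the points $(x_j,\bar Y_j)$ by least squares with weights $K(u_j)$. Let $\mathbf v(u)=(1,u,\ldots,u^p)'$, let $\mathbf e_0,\ldots,\mathbf e_p$ be the coordinate vectors, and set
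\[
\lambda=(N-1)hf(x),\qquad \mathbf S_N=\frac1\lambda\sum_j\mathbf v(u_j)\mathbf v(u_j)'K(u_j).
\]
Then
\[
\hat m_\nu(x)=h^{-\nu}\sum_jw_j\bar Y_j,\qquad
w_j=\frac{\nu!}{\lambda}\,\mathbf e_\nu'\mathbf S_N^{-1}\mathbf v(u_j)K(u_j).
\]
The moments $M_k=\sum_jw_ju_j^k$ satisfy the classical identities (see \cite{fg96})
\begin{equation}\label{repro}
M_\nu=\nu!,\qquad M_k=0\quad(0\le k\le p,\ k\ne\nu).
\end{equation}

\section{Asymptotic study}

\subsection{Bias and variance expansions}

For $\gamma>0$ define the generalized covariance (see \cite{m73})
\[
g_\gamma(t)=(-1)^{\lfloor\gamma/2\rfloor+1}\times
\begin{cases}
|t|^\gamma\log|t|&\text{if $\gamma$ is an even integer},\\
|t|^\gamma&\text{otherwise},
\end{cases}
\]
with $g_\gamma(0)=0$. Our assumptions are as follows.

\begin{enumerate}
\item[(A1)] $K$ is an even probability density, Lipschitz on $\mathbb R$, whose support is $[-1,1]$.
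\item[(A2)] $h\to0$ and $Nh\to\infty$.
\item[(A3)] $m$ is of class $C^{p+2}$ near $x$.
\item[(A4)] $f$ is of class $C^1$ near $x$.
\item[(A5)] There are $\gamma>0$, $\alpha\ge0$ and numbers $\pi_{kl}=\pi_{lk}$ such that, as $(u,v)\to0$,
\[
\rho(x+u,x+v)=\sum_{k+l\le\gamma}\pi_{kl}u^kv^l+\frac\alpha2\,g_\gamma(u-v)+o\big((|u|+|v|)^\gamma\big).
\]
\end{enumerate}
We set $\pi_{kl}=0$ when $k+l>\gamma$.

In \cite{bd11} the first derivatives of $\rho$ extend continuously to the diagonal from either side. Taylor's formula on each side then gives (A5) with $\gamma=1$ and $\alpha=\rho^{(0,1)}(x,x^-)-\rho^{(0,1)}(x,x^+)$. Further examples are fractional Brownian motion with index $H$, integrated $r\ge0$ times ($\gamma=2r+2H$), the Mat\'ern covariances ($\gamma$ is twice the smoothness parameter), and covariances of class $C^k$ ($\gamma=k$, $\alpha=0$).

The constants are expressed through the equivalent kernel
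\[
K_\nu=P_\nu K,\qquad P_\nu(u)=\nu!\,\mathbf e_\nu'\mathbf S^{-1}\mathbf v(u),\qquad \mathbf S=\int\mathbf v\mathbf v'K .
\]
Let $Q$ be the monic orthogonal polynomial of degree $p+1$ for the weight $K$, and define
\begin{gather*}
b_k=\int u^kK_\nu(u)\,du,\qquad \tilde b=\int uQ(u)K_\nu(u)\,du,\\
C_\gamma=\frac12\iint g_\gamma(u-v)K_\nu(u)K_\nu(v)\,du\,dv .
\end{gather*}
Finally let
\[
q=\lfloor(p-\nu)/2\rfloor,\qquad s=\nu+2q+2 .
\]
Thus $s=p+1$ if $p-\nu$ is odd and $s=p+2$ if it is even. Since $K_\nu$ has the parity of $\nu$,
\begin{equation}\label{mom}
b_\nu=\nu!,\qquad b_k=0\quad(0\le k<s,\ k\ne\nu).
\end{equation}

\begin{thm}\label{t1}
Under (A1)--(A5),
\begin{align*}
\mathrm{Bias}(\hat m_\nu(x))&=\frac{m^{(p+1)}(x)}{(p+1)!}M_{p+1}h^{p+1-\nu}
+\frac{m^{(p+2)}(x)}{(p+2)!}b_{p+2}h^{p+2-\nu}+o(h^{p+2-\nu}),\\[1mm]
n\,\mathrm{Var}(\hat m_\nu(x))&=(\nu!)^2\pi_{\nu\nu}+\alpha\big\{C_\gamma+D\log(1/h)\big\}h^{\gamma-2\nu}\\
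&\quad+2\,\nu!\big(\pi_{\nu,p+1}M_{p+1}h^{p+1-\nu}+\pi_{\nu,p+2}b_{p+2}h^{p+2-\nu}\big)\\
&\quad+o\big(h^{\gamma-2\nu}+h^{p+2-\nu}\big).
\end{align*}
Here $D=(2\nu)!/2$ if $\gamma=2\nu$, $D=(-1)^{q+1}\gamma!\,b_s/s!+o(1)$ if $\gamma=\nu+s$, and $D=0$ otherwise. Moreover
\begin{equation}\label{M}
M_{p+1}=b_{p+1}+\tilde b\,\frac{f'(x)}{f(x)}\,h+\Lambda_N+o(h),\qquad \Lambda_N=o\Big(\frac1{Nh}\Big).
\end{equation}
If $K$ is piecewise $C^2$, then
\begin{equation}\label{lattice}
\Lambda_N=-\frac1{2\lambda^2}\sum_a\mathcal B_2\Big((N-1)\int_0^{x+ha}f\Big)Q(a)P_\nu(a)\,[K'](a)+o(\lambda^{-2}).
\end{equation}
The sum runs over the points $a\in[-1,1]$ where $K'$ has a jump $[K'](a)$, and $\mathcal B_2$ is the $1$-periodic function equal to $t^2-t+\frac16$ on $[0,1]$.
\end{thm}

\begin{rem}
Take $\gamma=1$. Then $\pi_{\nu,p+1}=0$ unless $p=\nu=0$, in which case $M_1\to0$. Hence $h\to0$ and $Nh\to\infty$ suffice for
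\[
n\,\mathrm{Var}(\hat m_\nu(x))=\rho(x,x)1_{\{\nu=0\}}+(\alpha C_1+o(1))\,h^{1-2\nu}.
\]
This is the variance formula of \cite[Theorem 1]{bd11}, because in the notation used there $\mathbf S^{-1}\mathbf S^*\mathbf S^{-1}=\mathbf e_0\mathbf e_0'$ and $C_1=-(\nu!)^2\mathbf e_\nu'\mathbf S^{-1}\mathbf A\mathbf S^{-1}\mathbf e_\nu$. The bias formula of that theorem follows whenever $\Lambda_N=o(h)$. So does \cite[Theorem 2]{bd11}, on taking $\alpha=0$ and $\gamma=2$ or $4$. By \eqref{M}, $\Lambda_N=o(h)$ if $Nh^2$ stays away from zero. By \eqref{lattice}, $N^2h^3\to\infty$ is enough for piecewise $C^2$ kernels.
\end{rem}

\begin{rem}
Neither $Nh\to\infty$ nor $N^2h^3\to\infty$ can be dropped from these statements. Let $f\equiv1$, $p=0$ and $K(u)=\frac34(1-u^2)_+$. If $x$ is a design point and $h=1/(N-1)$, the variance is exactly $\rho(x,x)/n$, although $C_1<0$. If $x=\frac14$, $N\equiv2\pmod 4$ and $(N-1)h\in\mathbb Z+\frac14$, then \eqref{lattice} gives $\Lambda_N\sim3/(16\lambda^2)$, which is $o(h)$ only when $N^2h^3\to\infty$.
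\end{rem}

\subsection{Sign of the variance constant}

Suppose that $\alpha>0$, and that $\Lambda_N=o(h)$ if $p-\nu$ is even. The term $\alpha C_\gamma h^{\gamma-2\nu}$ comes first in the variance expansion when $\gamma<2\nu$, and second when $2\nu<\gamma<\nu+s$. For $\gamma>\nu+s$ it is preceded by a correction from the polynomial part of $\rho$, which can have either sign. We therefore study $C_\gamma$ for $\gamma<\nu+s$.

Write $\mathcal IF(u)=\int_u^\infty F$ and $L=\mathcal I^\nu K_\nu$. By \eqref{mom} and integration by parts, $L$ is even, vanishes outside $[-1,1]$, and satisfies
\begin{equation}\label{L}
\int L=1,\qquad\int u^kL(u)\,du=0\quad(1\le k\le2q+1).
\end{equation}
Its Fourier transform $\tau(\omega)=\int\cos(\omega u)L(u)\,du$ is bounded, and $1-\tau(\omega)=O(\omega^{2q+2})$ at the origin.

\begin{lem}\label{fourier}
Assume (A1), $0<\gamma<\nu+s$ and $\gamma\ne2\nu$. For a constant $\kappa_\gamma>0$ depending only on $\gamma$,
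\[
C_\gamma=\frac{\kappa_\gamma}2\int_0^\infty\big(\tau(\omega)^2-1_{\{\gamma>2\nu\}}\big)\,\omega^{2\nu-1-\gamma}\,d\omega .
\]
\end{lem}

For $\gamma>2\nu$ the sign would follow from $|\tau|\le1$. Bounds of this kind express the stability of least squares smoothing, and they have been proved for particular weights \cite{w64,ls66,g66,t67}. The next theorem is an averaged inequality that needs no explicit form for the weight. We call $K$ \emph{unimodal} if it is nonincreasing on $[0,1]$, as are the triangular, Epanechnikov, biweight and tricube kernels.

\begin{thm}\label{t2}
Let $K$ be unimodal and satisfy (A1). For all $0\le\nu\le p$ and all $t>0$,
\begin{equation}\label{key}
\int_0^\infty\tau(\omega)\big(1-\tau(\omega)\big)e^{-t\omega^2}\,d\omega\ge0 .
\end{equation}
\end{thm}

Negative powers of $\omega$ are mixtures of the functions $e^{-t\omega^2}$, so \eqref{key} handles all values of $\gamma$ at once.

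\begin{thm}\label{t3}
Assume (A1).
\begin{enumerate}
\item[(i)] If $0<\gamma<2\nu$, then $C_\gamma>0$.
\item[(ii)] If $2\nu<\gamma<\nu+s$ and $K$ is unimodal, then $C_\gamma<0$. More precisely,
\[
0<\tfrac12R_\gamma\le-C_\gamma<R_\gamma,\qquad
R_\gamma=\kappa_\gamma\int_0^\infty(1-\tau(\omega))\,\omega^{2\nu-1-\gamma}\,d\omega .
\]
\item[(iii)] For $\nu=0$ and each $p\ge2$, there are kernels satisfying (A1) for which $C_1$ is positive and arbitrarily large.
\end{enumerate}
\end{thm}

\begin{rem}
The conjecture in \cite[Section 3.2]{bd11} states that $\mathbf e_0'\mathbf S^{-1}\mathbf A\mathbf S^{-1}\mathbf e_0$, which equals $-C_1$ for $\nu=0$, is positive for every $p$ and every kernel satisfying (A1). For $p\le1$ this is clear, since $K_0=K$. For unimodal kernels and all $p$, part (ii) gives
\[
0<\frac12\int|u|K_0(u)\,du\le\mathbf e_0'\mathbf S^{-1}\mathbf A\mathbf S^{-1}\mathbf e_0<\int|u|K_0(u)\,du .
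\]
By part (iii) the unrestricted statement fails for each $p\ge2$. In particular the case $p=2$, reported in \cite{bd11} as checked, needs a condition on the kernel.
\end{rem}

\begin{rem}
Theorem \ref{t2} also applies to a fixed bandwidth $h<\min(x,1-x)$. Let $\nu=0$, $f\equiv1$ and $\rho(y,z)=\int e^{-a(y-z)^2}\Theta(da)$, with $\Theta$ a finite nonzero measure on $(0,\infty)$. This class contains the Mat\'ern and powered exponential covariances. As $N\to\infty$, convergence of Riemann sums gives $n\,\mathrm{Var}(\hat m_0(x))\to\int\tau^2W$, where $W$ is a mixture of centered Gaussian densities with total mass $\rho(x,x)$. Since $1-\tau^2=(1-\tau)^2+2\tau(1-\tau)$, the limit is strictly below $\rho(x,x)$ for every $h$, every $p$ and every unimodal kernel.
\end{rem}

\subsection{Optimal bandwidths}

If $p-\nu$ is odd, or if $\Lambda_N=o(h)$, the bias in Theorem \ref{t1} is $(\Gamma+o(1))h^{s-\nu}$, where
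\[
\Gamma=\frac{m^{(s)}(x)}{s!}\,b_s+1_{\{p-\nu\text{ even}\}}\,\frac{m^{(p+1)}(x)}{(p+1)!}\,\frac{f'(x)}{f(x)}\,\tilde b .
\]
Theorem \ref{t3} shows that $(2\nu-\gamma)C_\gamma>0$ under the conditions below. Differentiating the sum of the squared bias and the variance in $h$ then gives the following result.

\begin{cor}\label{cor}
Assume (A1)--(A5) with $\alpha>0$, $\gamma<\nu+s$, $\gamma\ne2\nu$ and $\Gamma\ne0$. If $\gamma>2\nu$, let $K$ be unimodal. If $p-\nu$ is even, let $\Lambda_N=o(h)$. The mean squared error of $\hat m_\nu(x)$ is
\[
\frac{(\nu!)^2\pi_{\nu\nu}}n+(\Gamma^2+o(1))\,h^{2(s-\nu)}+(\alpha C_\gamma+o(1))\,\frac{h^{\gamma-2\nu}}n .
\]
Without its $o(1)$ terms, this expression has the unique minimizer
\[
h_{opt}=\left\{\frac{\alpha(2\nu-\gamma)C_\gamma}{2(s-\nu)\Gamma^2}\right\}^{1/(2s-\gamma)}n^{-1/(2s-\gamma)}
\]
and the minimum
\[
\frac{(\nu!)^2\pi_{\nu\nu}}n+\frac{2s-\gamma}{2\nu-\gamma}\,\Gamma^2h_{opt}^{2(s-\nu)} .
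\]
\end{cor}

\begin{rem}
For $p-\nu$ odd, $h_{opt}$ satisfies (A2) as soon as $n\to\infty$ and $N\gg n^{1/(2s-\gamma)}$. When $\gamma=1$, this means $N\gg n^{1/3}$ for the local linear estimator of $m$ and $N\gg n^{1/5}$ for the local quadratic estimator of $m'$. The corresponding conditions in \cite[Corollary 4]{bd11} are $N\gg n^{2/3}$ and $N\gg n^{2/5}$.
\end{rem}

\section{Discussion}

We have described how the variance of a local polynomial estimator depends on the bandwidth when the covariance has a singularity of order $\gamma$. For $\gamma<2\nu$ it has exact order $h^{\gamma-2\nu}/n$, and for $\gamma=2\nu$ exact order $\log(1/h)/n$. For $2\nu<\gamma<\nu+s$ the leading term does not involve $h$, and smoothing with a unimodal kernel lowers the variance at second order, whatever the order of the fit. Other symmetric kernels can raise it.

The expansions concern an interior point and curves observed without additional measurement noise. A plug-in version of Corollary \ref{cor} would need estimates of $\gamma$, $\alpha$ and $\Gamma$; estimators of local regularity are studied in \cite{gkp21}. We do not know whether $|\tau|\le1$ holds for every unimodal kernel. That bound would extend the variance reduction at fixed bandwidth to all stationary covariances with a spectral density.

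\section*{Appendix: Proofs}

\subsection*{Proof of Theorem \ref{t1}: bias term}

Take $h$ so small that $[x-h,x+h]\subset(0,1)$, and let $\Phi(u)=(N-1)\int_0^{x+hu}f$. The $u_j$ are the points where $\Phi$ is an integer. Uniformly on $[-1,1]$,
\[
\frac{\Phi'(u)}\lambda=1+hu\frac{f'(x)}{f(x)}+o(h),\qquad\frac{\Phi''(u)}\lambda=O(h).
\]
Let $\mathcal B_1$ be the $1$-periodic function equal to $t-\frac12$ on $[0,1)$. Both $\mathcal B_1$ and $\mathcal B_2$ are bounded and have bounded primitives. Hence
\begin{equation}\label{RL}
\int_{-1}^1\mathcal B_k(\Phi(u))H(u)\,du\to0\qquad(k=1,2;\ H\in L^1).
\end{equation}
Indeed, integration by parts gives $O(1/\lambda)$ when $H\in C^1$, and such functions are dense in $L^1$.

Let $G$ be the product of $K$ and a polynomial. It is Lipschitz and vanishes at $\pm1$, so Euler's summation formula gives
\begin{equation}\label{euler}
\frac1\lambda\sum_jG(u_j)=\int G\,\frac{\Phi'}\lambda+E(G),\qquad E(G)=\frac1\lambda\int\mathcal B_1(\Phi)\,G' .
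\end{equation}
By \eqref{RL}, $E(G)=o(1/\lambda)$. If $K$ is piecewise $C^2$, write $\mathcal B_1(\Phi)=(\mathcal B_2(\Phi))'/(2\Phi')$ and integrate by parts on each piece. Applying \eqref{RL} to the remaining integrals, we obtain
\begin{equation}\label{euler2}
E(G)=-\frac1{2\lambda^2}\sum_a\mathcal B_2(\Phi(a))\,[G'](a)+o(\lambda^{-2}).
\end{equation}
It follows from \eqref{euler} that $\mathbf S_N\to\mathbf S$. Thus the estimator is eventually well defined, and
\begin{equation}\label{weights}
\sum_j|w_j|=O(1),\qquad M_k\to b_k\quad\text{for every }k .
\end{equation}
Taylor's formula for $m$ at order $p+2$, with \eqref{repro} and \eqref{weights}, yields the bias expansion.

The polynomial $u^{p+1}-Q(u)$ has degree at most $p$, so its sum against the $w_j$ equals its integral against $K_\nu$. That integral is $b_{p+1}$, because $\int QK_\nu=0$. Therefore
\[
M_{p+1}-b_{p+1}=\sum_jw_jQ(u_j)=\nu!\,\mathbf e_\nu'\mathbf S_N^{-1}\,\frac1\lambda\sum_j(\mathbf vQK)(u_j).
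\]
Apply \eqref{euler} to each component and use $\int\mathbf vQK=0$. This gives \eqref{M} with $\Lambda_N=\nu!\,\mathbf e_\nu'\mathbf S_N^{-1}E(\mathbf vQK)$, and \eqref{euler2} gives \eqref{lattice}. $\square$

\subsection*{Proof of Theorem \ref{t1}: variance term}

We have $nh^{2\nu}\mathrm{Var}(\hat m_\nu(x))=\sum_{i,j}w_iw_j\rho(x+hu_i,x+hu_j)$. We insert (A5) before replacing sums by integrals, so that the cancellations \eqref{repro} remain exact. By \eqref{weights} and uniform approximation of $g_\gamma(u-v)$ by polynomials,
\[
\sum_{i,j}w_iw_jg_\gamma(u_i-u_j)\to2C_\gamma .
\]
Now $g_\gamma(ht)=h^\gamma g_\gamma(t)$, with the additional term $(-1)^{\gamma/2}(ht)^\gamma\log(1/h)$ when $\gamma$ is an even integer. Hence
\begin{equation}\label{full}
\begin{split}
n\,\mathrm{Var}(\hat m_\nu(x))&=\sum_{k+l\le\gamma}\pi_{kl}M_kM_lh^{k+l-2\nu}\\
&\quad+\alpha\{C_\gamma+D_N\log(1/h)\}h^{\gamma-2\nu}+o(h^{\gamma-2\nu}),
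\end{split}
\end{equation}
where $D_N=0$ unless $\gamma$ is an even integer, in which case
\[
D_N=\frac{(-1)^{\gamma/2}}2\sum_{k+l=\gamma}\binom\gamma k(-1)^kM_kM_l .
\]

By \eqref{repro}, only indices in $\{\nu\}\cup\{p+1,p+2,\ldots\}$ contribute. In the first sum of \eqref{full}, the pairs $(\nu,\nu)$, $(\nu,p+1)$, $(\nu,p+2)$ and their transposes give the terms stated in the theorem, up to $o(h^{p+2-\nu})$. Every other pair has $k+l-2\nu>p+2-\nu$, except $(p+1,p+1)$ when $p=\nu$. That pair contributes $o(h^2)$, since then $M_{p+1}\to0$.

It remains to evaluate $D_N$ for even $\gamma$. If $\gamma<\nu+s$, then $\gamma\le\nu+s-2\le\nu+p$, and only the pair $(\nu,\nu)$ can occur. So $D_N=(2\nu)!/2$ if $\gamma=2\nu$, and $D_N=0$ otherwise. If $\gamma=\nu+s$, then \eqref{mom} and \eqref{weights} give $D_N\to(-1)^{q+1}\gamma!\,b_s/s!$. If $\gamma>\nu+s$, then $\gamma-2\nu\ge p+3-\nu$ and the logarithmic term is $o(h^{p+2-\nu})$. $\square$

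\subsection*{Proof of Lemma \ref{fourier}}

Let $c_\gamma$ be the sum of the terms of degree less than $\gamma$ in the Taylor series of the cosine. If $\gamma$ is not an even integer, $\cos-c_\gamma$ has the constant sign $(-1)^{\lfloor\gamma/2\rfloor+1}$. A change of variable then gives
\[
g_\gamma(t)=\kappa_\gamma\int_0^\infty\{\cos(\omega t)-c_\gamma(\omega t)\}\,\omega^{-1-\gamma}d\omega,\qquad\kappa_\gamma>0 .
\]
If $\gamma$ is an even integer, subtract also $(-1)^{\gamma/2}(\omega t)^\gamma1_{\{\omega\le1\}}/\gamma!$ inside the braces. The same change of variable shows that the identity holds with $\kappa_\gamma=\gamma!$, up to a constant multiple of $t^\gamma$.

Put $t=u-v$ and integrate against $K_\nu(u)K_\nu(v)$; the integrals converge absolutely. Since $K_\nu=(-1)^\nu L^{(\nu)}$, the cosine gives $\omega^{2\nu}\tau(\omega)^2$. By \eqref{mom}, a power $(u-v)^{2k}$ with $2k<\nu+s$ gives $(-1)^\nu(2\nu)!$ if $k=\nu$ and $0$ otherwise. So $c_\gamma$ gives $\omega^{2\nu}1_{\{\gamma>2\nu\}}$, and the multiples of $t^\gamma$ give $0$. $\square$

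\subsection*{Three lemmas on monotone ratios}

The proof of Theorem \ref{t2} rests on the following principle. Suppose that a function is the product of a decreasing weight and a member of a Chebyshev space. If an integration leaves it with as many zeros as possible, the integrated function has a factorization of the same kind.

Let $J=[0,\ell)$ with $\ell\le\infty$. A $k$-dimensional space of continuous functions on $J$ is a \emph{Chebyshev space} if its nonzero members have at most $k-1$ zeros; see \cite{ks66}. The determinant of a basis evaluated at distinct points $y_1,\ldots,y_k$ then never vanishes. By continuity, its sign is a fixed sign times that of $\prod_{i<j}(y_j-y_i)$. In particular, a nonzero member with $k-1$ zeros $y_j$ has the sign of $\pm\prod_j(y_j-u)$. We call $(U,B)$ a \emph{Chebyshev pair of order $d$} if $U$ and $U+\mathbb RB$ are Chebyshev spaces of dimensions $d$ and $d+1$.

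Part (a) below is a version of Markov's theorem on the monotonicity of zeros. For polynomials orthogonal on several disjoint intervals, a theorem of this type is proved in \cite{cg25}.

\begin{lem}\label{compare}
Let $(U,B)$ be a Chebyshev pair of order $d\ge1$ on $J$, and let $r$ be continuous, positive and strictly decreasing on $J$. Let $I_1<\cdots<I_d$ be disjoint nondegenerate subintervals of $J$, all lying on the same side of a point $u_0\in J$ that belongs to none of them. Let $\mu$ be a positive measure that charges every open subinterval of $J$, and for which $B$ and the members of $U$ are integrable on each $I_j$. Suppose that $A\in B+U$ and
\[
\int_{I_j}rB\,d\mu=\int_{I_j}A\,d\mu=0,\qquad j=1,\ldots,d .
\]
Then $B$ and $A$ have zeros $z_j$ and $a_j$ strictly between the endpoints of each $I_j$, and no others. Moreover:
\begin{enumerate}
\item[(a)] $z_j<a_j$ for every $j$;
\item[(b)] $rB/A$ is positive and strictly decreasing on $[0,z_1)$ and on $(a_d,\ell)$;
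\item[(c)] for $c>0$, the function $rB-cA$ has at most $d+1$ zeros in $J$, and at most $d$ if $c\ge r(0)$.
\end{enumerate}
\end{lem}

\begin{proof}
The vanishing integrals give the zeros, and the Chebyshev property excludes others. For nodes $y=(y_1<\cdots<y_d)$, let $B_y$ be the unique member of $B+U$ that vanishes at them. By Cramer's rule, its sign is that of $\prod_j(y_j-u)$ times a sign independent of $y$. Replacing $(A,B)$ by $(-A,-B)$ if necessary, we take the latter sign to be $+$. Note that $B=B_z$ and $A=B_a$.

\emph{Step 1: moving one node.} Let $y$ and $y'$ differ only in that $y_i<y_i'$, and put $\phi=B_{y'}/B_y$ off the nodes. We claim that
\begin{equation}\label{one}
\begin{array}{l}
\phi\text{ has the sign of }(y_i-u)(y_i'-u),\qquad\phi>1\text{ on }\{u<y_i\},\\[1mm]
\phi\text{ is strictly increasing on }\{u<y_i\}\text{ and on }\{u>y_i\}.
\end{array}
\end{equation}
The first assertion is clear. Let $\chi(u)=\prod_{j\ne i}(y_j-u)$. The function $B_{y'}-B_y\in U$ vanishes at the $d-1$ common nodes and has the sign of $\chi$ at $y_i$. It therefore has the sign of $\chi$ everywhere, which proves the second assertion.

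For the third, complete $B_y,B_{y'}$ to a basis of $U+\mathbb RB$ and evaluate this basis at $u$, $v$ and the common nodes. The matrix is block triangular, and its determinant is a nonzero constant times
\[
\Delta(u,v)=B_y(u)B_{y'}(v)-B_y(v)B_{y'}(u).
\]
So $\Delta(u,v)$ has the sign of $\pm(v-u)\chi(u)\chi(v)$. Taking $(u,v)=(y_i,y_i')$ shows that the sign is $+$. Consequently $\phi(v)-\phi(u)=\Delta(u,v)/\{B_y(u)B_y(v)\}$ has the sign of $(v-u)(y_i-u)(y_i-v)$, as claimed.

\emph{Step 2: proof of (a).} Suppose that $\mathcal J=\{j:a_j\le z_j\}$ is not empty. Let $G\in B+U$ have the zeros $\max(a_j,z_j)$. It is obtained from $B$ by moving each node with index $i\notin\mathcal J$ to the right within $I_i$. Fix $j\in\mathcal J$. By \eqref{one}, $G/B$ is positive and nondecreasing on $I_j\setminus\{z_j\}$, so $rB/G$ is positive and strictly decreasing there. Choose $c_j>0$ between its one-sided limits at $z_j$. On $I_j$, $(-1)^jG$ has the sign of $u-z_j$. Hence $(-1)^j(c_jG-rB)>0$ on $I_j\setminus\{z_j\}$, and $(-1)^j\int_{I_j}G\,d\mu>0$.

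Let $H=G-A\in U$. For $j\in\mathcal J$ there is thus a point $y_j\in I_j$ with $(-1)^jH(y_j)>0$. For $j\notin\mathcal J$ put $y_j=a_j$, so that $H(y_j)=0$. On the other hand, $(-1)^jH(a_j)=(-1)^jG(a_j)\le0$ for all $j$.

Consider Lagrange interpolation in $U$ with one node in each $I_j$. The $j$th fundamental function changes sign exactly at the other nodes. Its sign at $u_0$ is therefore $\delta(-1)^j$, where $\delta=\pm1$ depends neither on $j$ nor on the nodes. Interpolating $H$ at the $y_j$ gives $\delta H(u_0)>0$, while interpolating it at the $a_j$ gives $\delta H(u_0)\le0$. This contradiction proves (a).

\emph{Step 3: proof of (b) and (c).} By (a), $A/B$ is a product of $d$ ratios of the type \eqref{one}. It is negative on each $(z_j,a_j)$. It is positive and increasing on each of the $d+1$ components of $J\setminus\bigcup_j[z_j,a_j]$, and it exceeds $1$ on the first of them. This gives (b). It also shows that $rB-cA=B(r-cA/B)$ has no zero in $(z_j,a_j)$, at most one in each component, and none in the first component if $c\ge r(0)$. Finally, $rB-cA$ does not vanish at $z_j$ or at $a_j$.
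\end{proof}

Let $\Psi$ be the class of even, continuous, positive functions on $\mathbb R$ that decrease strictly on $[0,\infty)$ and are $O(e^{-cu^2})$ for some $c>0$. Sidorenko and Riedel \cite{sr} use sign changes to write a kernel as a polynomial times a nonnegative weight. The next lemma shows that monotonicity of the weight survives integration.

\begin{lem}\label{primitive}
Let $F=\psi P$, where $\psi\in\Psi$ and $P$ is an even or odd polynomial of degree $e\ge1$. If $\int F=0$ and $\mathcal IF$ has at least $e-1$ real zeros, then $\mathcal IF$ is the product of a member of $\Psi$ and a polynomial of degree $e-1$ whose parity is opposite to that of $P$.
\end{lem}

\begin{proof}
The function $\mathcal IF$ has parity opposite to that of $P$ and vanishes at $\pm\infty$. By Rolle's theorem it has exactly $e-1$ zeros, which strictly separate $e$ simple zeros of $P$ and are therefore simple. The case $e=1$ is immediate.

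For $e\ge2$, write $e=2d+\iota$ with $\iota\in\{0,1\}$. Let $t_1<\cdots<t_d$ be the zeros of $\mathcal IF$ in $[0,\infty)$, and put $t_{d+1}=\infty$. The positive zeros of $P$ are points $z_j\in(t_j,t_{j+1})$. After multiplying $F$ by a constant,
\[
F=u^\iota rB,\qquad r(u)=(z_d^2-u^2)\psi(u),\qquad B(u)=\prod_{j<d}(z_j^2-u^2).
\]
Let $\tilde P$ be a polynomial of degree $e-1$ with the same zeros as $\mathcal IF$. Then $\tilde P'=u^\iota A$ with $A$ even of degree $2d-2$. We scale $\tilde P$ so that $A$ and $B$ have the same leading coefficient.

Both $rB$ and $A$ have integral zero on $(t_j,t_{j+1})$, $j<d$, for the measure $u^\iota du$. Apply Lemma \ref{compare} at order $d-1$ on $J=[0,z_d)$, with $u_0=t_d$ and $U$ the even polynomials of degree at most $2d-4$. For each $c>0$, it shows that $rB-cA$ has at most $d$ zeros in $[0,z_d)$. (For $d=1$ this is obvious.) There is no zero in $[z_d,\infty)$, where $r\le0$ and $AB>0$.

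The function $\tilde\psi=-\mathcal IF/\tilde P$ extends to an even continuous function without zeros. It is positive for large $u$, hence everywhere, and it has Gaussian decay. The function $(c-\tilde\psi)\tilde P$ vanishes at $t_1,\ldots,t_d$ and has derivative $-u^\iota(rB-cA)$. Each positive solution of $\tilde\psi=c$ is either a further zero of this function or a double zero. By Rolle's theorem there is at most one such solution. So $\tilde\psi$ is injective on $(0,\infty)$, and since it tends to $0$ it is strictly decreasing.
\end{proof}

Fix $\theta>0$. For continuous functions of polynomial growth on $[0,\infty)$, define
\begin{align*}
T_+F(u)&=\theta e^{\theta u}\int_u^\infty e^{-\theta v}F(v)\,dv,\\
T_-F(u)&=e^{-\theta u}\Big\{F(0)+\theta\int_0^ue^{\theta v}F(v)\,dv\Big\}.
\end{align*}
These operators preserve polynomial growth, and they are injective because
\begin{equation}\label{ode}
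F=T_\pm F\mp(T_\pm F)'/\theta .
\end{equation}
The function $Z=T_-T_+F$ is the unique solution of polynomial growth of $Z-Z''/\theta^2=F$, $Z'(0)=0$. Thus, on even functions, $T_-T_+$ is convolution with the Laplace density $\frac\theta2e^{-\theta|u|}$.

Suppose that $T\in\{T_+,T_-\}$ and that $TF$ vanishes at $0<t_1<\cdots<t_k$. Then $\int_{I_j}F\,d\mu=0$ for $j=1,\ldots,k$, where
\begin{equation}\label{intervals}
\begin{array}{lll}
T=T_+:&I_j=(t_j,t_{j+1}),\quad t_{k+1}=\infty,&d\mu=e^{-\theta v}dv;\\[1mm]
T=T_-:&I_1=[0,t_1),\quad I_j=(t_{j-1},t_j),&d\mu=\delta_0+\theta e^{\theta v}dv.
\end{array}
\end{equation}
Consequently
\begin{equation}\label{rolle}
F\text{ has at least $k$ zeros in }(0,\infty)\setminus\{t_1,\ldots,t_k\}.
\end{equation}
If also $TF(0)=0$, then $F$ has one more zero, in $(0,t_1)$ for $T_+$ and at $0$ for $T_-$. So $T$ does not increase the number of zeros in $[0,\infty)$, and it maps Chebyshev pairs to Chebyshev pairs.

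\begin{lem}\label{step}
Let $(U,B)$ be a Chebyshev pair of order $d\ge1$ on $[0,\infty)$ made of functions of polynomial growth. Let $F=rB$, where $r$ is continuous and strictly decreasing with values in $(0,1]$. Let $T\in\{T_+,T_-\}$, and suppose that $TF$ has at least $d$ zeros in $(0,\infty)$. Then $TF=\tilde r\,TA$, where $A\in B+U$ and $\tilde r$ is continuous and strictly decreasing with values in $(0,1]$.
\end{lem}

\begin{proof}
Choose positive zeros $t_1<\cdots<t_d$ of $TF$. Since $TU$ is a Chebyshev space, there is an $A\in B+U$ such that $TA$ vanishes at these points. Lemma \ref{compare} applies with the intervals and the measure in \eqref{intervals}. In particular $F$ and $A$ have exactly $d$ zeros each, none of which is a $t_j$. Hence $TF$ and $TA$ vanish only at the $t_j$, and these zeros are simple by \eqref{ode}. The ratio $\tilde r=TF/TA$ thus extends to a continuous function without zeros, with $\tilde r(t_j)=F(t_j)/A(t_j)$.

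For $T=T_+$ and $u>a_d$, $\tilde r(u)$ is the mean of $F/A$ over $(u,\infty)$ for the measure $|A|\,d\mu$. For $T=T_-$ and $u<z_1$, it is the corresponding mean over $[0,u]$. By Lemma \ref{compare}(b), $\tilde r$ is positive and strictly decreasing on some interval. It is therefore positive everywhere.

Let $c>0$. The function $T(F-cA)$ vanishes at $t_1,\ldots,t_d$. A positive solution of $\tilde r=c$ is either a further zero of this function, or a point $t_j$ at which $F-cA$ vanishes. By \eqref{rolle}, $k$ solutions produce at least $d+k$ zeros of $F-cA$. Lemma \ref{compare}(c) gives $k\le1$, and $k=0$ if $c\ge1$. Thus $\tilde r$ is injective on $(0,\infty)$, hence strictly decreasing, and $\tilde r\le1$.
\end{proof}

\subsection*{Proof of Theorem \ref{t2}}

Let $U$ be the space of even polynomials of degree at most $2q$, and let $d=q+1$ be its dimension.

\emph{Step 1: reduction to a weight in $\Psi$.} For $\eta>0$, the weight $K+\eta e^{-u^2}$ belongs to $\Psi$. The definitions of $P_\nu$, $K_\nu$, $L$ and $\tau$ make sense for it, and \eqref{mom} and \eqref{L} still hold. As $\eta\to0$, its equivalent kernel converges to that of $K$ in $L^1((1+|u|)^\nu du)$. The corresponding functions $L$ then converge in $L^1$, and the functions $\tau$ converge uniformly. It is therefore enough to prove \eqref{key} with $K$ replaced by a member of $\Psi$.

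\emph{Step 2: factorization of $L$.} The function $L$ has at least $q$ positive zeros. Otherwise $u^2R(u^2)L(u)$ would have constant sign for some nonzero polynomial $R$ of degree less than $q$, contrary to \eqref{L}. By \eqref{mom}, the functions $\mathcal I^kK_\nu$, $0\le k\le\nu$, vanish at $\pm\infty$. Rolle's theorem then shows that $\mathcal I^kK_\nu$ has at least $2q+\nu-k$ real zeros. In particular $P_\nu$, whose degree is at most $2q+\nu$ by parity, has exactly that degree. Applying Lemma \ref{primitive} $\nu$ times and normalizing, we obtain
\[
L=\psi P,\qquad\psi\in\Psi,\quad\psi(0)=1,\quad P\in U .
\]

\emph{Step 3: a regular version of $\delta_0-L$.} Let $\varphi$ be the centered Gaussian density with variance $\sigma^2$. Let $P_\sigma$ be its orthogonal projection on $U$ in $L^2(\psi\,du)$, and put
\[
F=\psi\,(\varphi-P_\sigma).
\]
Then $\int FR=0$ for all $R\in U$. As $\sigma\to0$, \eqref{L} gives
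\[
\int\psi P_\sigma R=\int\psi\varphi R\to R(0)=\int\psi PR\qquad(R\in U),
\]
so $P_\sigma\to P$. The Fourier transforms therefore satisfy
\begin{equation}\label{limit}
\hat F\to1-\tau,\qquad\hat\varphi\to1,
\end{equation}
pointwise and boundedly. Also, $(U,\varphi)$ is a Chebyshev pair of order $d$ on $[0,\infty)$. This follows from Rolle's theorem in the variable $y=u^2$: the $d$th derivative in $y$ annihilates $U$, and that of $\varphi$ never vanishes.

\emph{Step 4: repeated convolution.} Let $F_k$ and $\varphi_k$ be the results of convolving $F$ and $\varphi$ with the Laplace density $k$ times. This convolution maps $U$ onto itself. Hence $F_k$, which is even and has moments of all orders, is orthogonal to $U$. By the sign argument of Step 2, $F_k$ has at least $d$ positive zeros. Since $F_{k+1}=T_-T_+F_k$, it follows from \eqref{rolle} that $T_+F_k$ also has at least $d$ positive zeros.

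We may thus apply Lemma \ref{step} to $T_+$ and $T_-$ in turn, starting from $r=\psi$ and $B=\varphi-P_\sigma$. By induction,
\[
F_k=r_k\,(\varphi_k-R_k),\qquad R_k\in U,\quad0<r_k\le1 .
\]
Therefore $F_k^2\le F_k(\varphi_k-R_k)$ pointwise. Integrating and using $\int F_kR_k=0$, we get $\int F_k(\varphi_k-F_k)\ge0$. By Parseval's identity,
\[
\int_0^\infty\hat F(\omega)\big(\hat\varphi(\omega)-\hat F(\omega)\big)\big(1+\omega^2/\theta^2\big)^{-2k}d\omega\ge0
\]
for all $k$ and $\theta$. We now approximate the Gaussian kernel by convolutions of exponential kernels, as in the theory of P\'olya frequency functions \cite{s51}. Take $\theta^2=2k/t$ and let $k\to\infty$. Since $\hat F,\hat\varphi\in L^2$, dominated convergence replaces the last factor by $e^{-t\omega^2}$. Letting $\sigma\to0$ and using \eqref{limit} gives \eqref{key}. $\square$

\subsection*{Proof of Theorem \ref{t3}}

Part (i) follows from Lemma \ref{fourier}, since $\tau$ is continuous and $\tau(0)=1$.

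For (ii), let $a=1+\gamma-2\nu$, so that $1<a<2q+3$. Then $\tau(1-\tau)\omega^{-a}$ is absolutely integrable on $(0,\infty)$, and $\omega^{-a}$ is a positive multiple of $\int_0^\infty t^{a/2-1}e^{-t\omega^2}dt$. Theorem \ref{t2} and Fubini's theorem give $\int_0^\infty\tau(1-\tau)\omega^{-a}d\omega\ge0$. Hence
\[
0<V:=\kappa_\gamma\int_0^\infty(1-\tau)^2\omega^{-a}d\omega\le R_\gamma .
\]
By Lemma \ref{fourier}, $-C_\gamma=R_\gamma-V/2$, which proves (ii). For $\nu=0$ and $\gamma=1$, the integral representation of $g_1$ gives $R_1=\int|u|K_0(u)\,du$.

For (iii), note that $P_0$ and
\[
C_1=-\frac12\iint|u-v|P_0(u)P_0(v)\,\xi(du)\,\xi(dv)
\]
can be defined for any symmetric probability measure $\xi$ on $[-1,1]$ with at least $p+1$ support points, in place of $K(u)du$. They are continuous under weak convergence, and each such $\xi$ is a weak limit of kernels satisfying (A1). So it suffices to make $C_1$ large for a measure $\xi$. With $G(t)=\int_{[-1,t]}P_0\,d\xi$, we have $G(1)=1$ and
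\[
C_1=-\int_{-1}^1G(1-G)=\int_{-1}^1\Big(G-\frac12\Big)^2-\frac12 .
\]
Here $q=\lfloor p/2\rfloor\ge1$. Let $\xi$ be uniform on the $2q+2$ points $\pm y_i$, where $y_i=\frac12+i\eta$, $0\le i\le q$, and $\eta>0$ is small. The signed measure $P_0\,d\xi$ is symmetric and integrates each even polynomial of degree at most $2q$ to its value at $0$. By Lagrange's formula, its mass at $-y_q$ is
\[
\frac12\prod_{i<q}\frac{y_i^2}{y_i^2-y_q^2},
\]
whose modulus is at least $c\eta^{-q}$ for some $c>0$ independent of $\eta$. This is the value of $G$ on the interval $(-y_q,-y_{q-1})$, which has length $\eta$. Hence $C_1\ge\eta(c\eta^{-q}-\frac12)^2-\frac12$ for small $\eta$, and this tends to $\infty$ as $\eta\to0$. $\square$

\end{document}
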